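# Comparison of false discoveries under the dependent $t$ distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** For one-sided normal tests, raising any correlation lowers the probability of a false discovery and makes the number of false discoveries more dispersed. In practice each statistic is divided by its own sample standard deviation, which leads to the dependent $t$ distribution of Fan & Han (2017). We ask whether the effect of correlation keeps its direction under this distribution. With $p$ tests, $n$ observations and critical value $q$, we show that the normal-theory ordering holds for all correlation matrices if and only if $q^2\le n-1$. Beyond this threshold it survives to first order, for one-sided and two-sided tests, provided that $\log p=O(n)$. This follows from a dimension-free comparison inequality for maxima of arbitrary Lipschitz statistics, which we derive from the positivity principle of spin glass theory. The condition on $p$ is sharp up to a logarithmic factor: when $\log p$ is of order $n\log n$, raising correlations can move the probability of a false discovery from nearly zero to nearly one.

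*Keywords:* Large-scale multiple testing, dependent $t$ distribution, Slepian's inequality, convex order, unknown dependence

## 1. Introduction

In large-scale multiple testing, correlation does not change the expected number of false discoveries, but it can greatly change the realized number. See Owen (2005), Efron (2007) and Fan, Han & Gu (2012). When the correlations are unknown, it is useful to know at least the direction of their effect, since bounds on the correlations then become bounds on the error rates.

For normal test statistics the direction is classical. Slepian (1962) proved that the familywise error rate of one-sided tests decreases in every correlation. The same argument shows that the number of false discoveries increases in convex order (Müller, 2001). Das Gupta et al. (1972) extended Slepian's inequality to elliptical distributions, which include the multivariate $t$ distribution with a common denominator. For two-sided normal tests, Šidák (1968) and Royen (2014) established monotonicity when the correlations between two groups of tests are scaled together.

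These results do not cover the usual situation in which every variable has its own estimated variance. Fan & Han (2017) called the resulting joint law the dependent $t$ distribution. They showed that the principal factor approximation of the false discovery proportion (FDP) extends to it with an additional error term $n^{-1/2}$, and suggested that other normal-theory results might be extended in a similar way. Earlier, Šidák (1971) had studied its rectangle probabilities under special correlation structures. Mei & Jiang (2022) derived the asymptotic variance of FDP under weak dependence. Neeman (2014) compares different rejection regions for a fixed nonnegative correlation matrix. Gaussian approximation (Chernozhukov, Chetverikov & Kato, 2013) transfers Slepian's inequality asymptotically, but requires $\log p$ to be much smaller than $n$. In the breast cancer data analysed by Fan & Han (2017), $\log p\approx 8$ and there are 13 degrees of freedom.

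The current paper asks whether false discoveries remain monotone in the correlations under the dependent $t$ distribution. To our knowledge this has not been studied for general correlation matrices. We find three regimes. The ordering is exact precisely when the squared critical value is at most the degrees of freedom. For larger critical values it holds after an arbitrarily small relative change of the critical value, as long as $\log p=O(n)$. It can be completely reversed when $\log p$ is of order $n\log n$.

The exact ordering is a short application of Gaussian interpolation, in the manner of Joag-Dev, Perlman & Pitt (1983). The main work lies beyond the threshold, where the interpolation produces terms of the wrong sign. We combine the smooth maximum used by Chatterjee (2005) with the positivity principle, which Talagrand (2003) introduced to remove such terms in spin glass models. The outcome is a comparison inequality for any Lipschitz statistic. Our example of complete reversal adapts the random Cantor sets of Peres & Solomyak (2002).

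Section 2 formulates the problem, Section 3 states the results, and Section 4 contains the proofs. For correlation matrices $\Sigma=(\rho_{ij})$ and $\Sigma'=(\rho'_{ij})$, possibly singular, $\Sigma\le\Sigma'$ means that $\rho_{ij}\le\rho'_{ij}$ for all $i,j$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_\pm=\max(\pm x,0)$.

## 2. False Discoveries of Dependent $t$-Tests

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, where $n\ge2$, and let $\nu=n-1$. Since $t$ statistics are scale invariant, we take $\Sigma$ to be a correlation matrix. After an orthogonal transformation of the sample, the $i$th statistic is
$$
T_i=\frac{\sqrt\nu\,(\mu_i^\star+\xi_i)}{\|Y_i\|},\qquad G_i=(\xi_i,Y_i)\in\mathbb R\times\mathbb R^\nu,\qquad \operatorname{cov}(G_i,G_j)=\rho_{ij}I_n, \tag{1}
$$
where $\mu^\star=\sqrt n\,\mu$ and the $G_i$ are jointly normal with mean zero. Pooled two-sample statistics have the same form, with $\nu$ their degrees of freedom.

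For a critical value $q>0$, the numbers of false discoveries of the one-sided and two-sided tests are
$$
V_+(q)=\#\{\text{true null } i: T_i>q\},\qquad V(q)=\#\{\text{true null } i:|T_i|>q\}.
$$
Dividing by the observed number of rejections gives FDP. Only true nulls enter these counts, so we take $\mu=0$ unless stated otherwise.

### 2.1. Impact of dependence with known variances

Suppose that $T_i$ is replaced by $\xi_i$. Then $\Sigma\le\Sigma'$ implies
$$
E_\Sigma\,\psi(V_+(q))\le E_{\Sigma'}\,\psi(V_+(q))\quad\text{for every convex }\psi. \tag{2}
$$
The choice $\psi(x)=(1-x)_+$ gives Slepian's inequality,
$$
P_{\Sigma'}\{V_+(q)\ge1\}\le P_\Sigma\{V_+(q)\ge1\}. \tag{3}
$$

### 2.2. Impact of dependence with estimated variances

The one-sided $t$-test rejects when $G_i$ falls in the cone
$$
\mathcal C=\{(\xi,y):\xi\ge c\|y\|\},\qquad c=q/\sqrt\nu,
$$
whose half-angle $\theta$ satisfies $\cot\theta=c$.

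Consider two tests and write $G_2=\rho G_1+(1-\rho^2)^{1/2}Z$, with $Z$ an independent standard normal vector. The angle between $G_1$ and $G_2$ decreases in $\rho$. Given this angle, the probability that both tests reject is the normalized area of the intersection of two spherical caps whose centres are that far apart. Hence $\operatorname{var}V_+(q)$ is nondecreasing in every correlation, for every $q$.

Second moments therefore behave as in the normal case. This leaves two questions:

1. For which $q$ and $n$ do (2) and (3) hold under the dependent $t$ distribution?
2. When they fail, how large can the failure be?

## 3. Main Results

We first determine the range of exact validity. We then give a comparison inequality for general statistics and apply it outside that range.

### 3.1. Exact comparison

For a function $H(x_1,\dots,x_p)$ of vectors $x_i\in\mathbb R^n$, let $D_{ij}H=\sum_{l=1}^n\partial^2H/\partial x_{il}\partial x_{jl}$. The following is the standard Gaussian interpolation formula (see Müller, 2001).

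**Lemma 1.** *If $H$ is twice continuously differentiable with bounded first and second derivatives, and $\Sigma_s=(1-s)\Sigma+s\Sigma'$, then*
$$
E_{\Sigma'}H(G)-E_\Sigma H(G)=\sum_{i<j}(\rho'_{ij}-\rho_{ij})\int_0^1E_{\Sigma_s}D_{ij}H(G)\,ds .
$$

A function $h$ on $\{0,1\}^p$ is supermodular if $h(a\vee b)+h(a\wedge b)\ge h(a)+h(b)$ for all $a,b$. Every convex function of $\sum_i a_i$ has this property.

**Theorem 1.** *Let $\mu$ be arbitrary and $\Sigma\le\Sigma'$. Suppose that $|q_iq_j|\le\nu$ whenever $\rho_{ij}<\rho'_{ij}$. Then, for every supermodular $h$,*
$$
E_\Sigma\, h\big(I(T_1>q_1),\dots,I(T_p>q_p)\big)\le E_{\Sigma'}\,h\big(I(T_1>q_1),\dots,I(T_p>q_p)\big).
$$
*In particular, (2) and (3) hold when $q^2\le\nu$.*

The condition $q^2\le\nu$ says that no two inward normals of $\mathcal C$ form an obtuse angle. It covers one-sided p-value thresholds down to about $0.0016$ when $\nu=13$, and about $3\times10^{-9}$ when $\nu=49$.

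In this range, an entrywise bound $\Sigma\le\Sigma'$ on an unknown $\Sigma$ gives the finite-sample bound
$$
P_\Sigma\{V_+(q)\ge k\}\le\inf_{a<k}\frac{E_{\Sigma'}(V_+(q)-a)_+}{k-a},
$$
where the right side can be computed as if all hypotheses were null. This yields an upper confidence bound for FDP with no condition on eigenvalues or eigenvectors.

### 3.2. Sharpness of the threshold

**Theorem 2.** *For every $\nu\ge1$ and $q>\sqrt\nu$, there are $p$ and positive definite correlation matrices $\Sigma\le\Sigma'$, differing in one correlation only, such that*
$$
P_{\Sigma'}\{V_+(q)\ge1\}>P_\Sigma\{V_+(q)\ge1\}.
$$
*Hence each of (2) and (3) holds for all $p$ and all $\Sigma\le\Sigma'$ if and only if $q^2\le\nu$.*

The matrix $\Sigma$ comes from a one-factor model with loadings $\pm2^{-1/2}$. When many such tests all accept, the most likely explanation is that the factor has inflated their sample variances. Two variables with opposite loadings then have nearly opposite residual vectors. Shared noise that lowers one sample variance raises the other. For $q^2>\nu$, this outweighs the effect of the shared noise on the two sample means.

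### 3.3. Results for Lipschitz statistics

The next result allows each variable to be summarized by an arbitrary Lipschitz function of its $n$ observations. No monotonicity or convexity is assumed.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all $n$ and $p$, all $\Sigma\le\Sigma'$ and all 1-Lipschitz functions $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$,*
$$
E_{\Sigma'}\max_{i\le p}f_i(G_i)\le E_\Sigma\max_{i\le p}f_i(G_i)+\varepsilon\sqrt{\log p}+C_\varepsilon .
$$

Both expectations lie between $\max_iEf_i(G_i)$ and $\max_iEf_i(G_i)+\sqrt{2\log p}$. The error is negligible relative to this range, uniformly in $n$. Some error is unavoidable, as shown by $p=2$, $n=1$, $f_i(x)=|x|$, $\rho_{12}=-1$ and $\rho_{12}'=0$.

Even for linear functions $f_i(x)=u_i^Tx$, Slepian's inequality does not apply, because the covariance $\rho_{ij}u_i^Tu_j$ moves in the wrong direction when $u_i^Tu_j<0$. Such pairs are controlled by Talagrand's positivity principle, which we use in the following form.

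**Lemma 2 (Panchenko, 2007, Theorem 1).** *For $z\in\mathbb R^m$ with $\|z\|=1$, let*
$$
g(z)=v\sum_{k\ge1}2^{-k}\omega_k\sum_{i_1,\dots,i_k\le m}g_{i_1\dots i_k}z_{i_1}\cdots z_{i_k},
$$
*where the $\omega_k$ are uniform on $[0,1]$, the $g_{i_1\dots i_k}$ are standard normal, and all are independent. For a probability measure $w$ on the unit sphere, let $w^g$ be the probability measure proportional to $e^{g(z)}w(dz)$. For every $\eta>0$ there is $v=v(\eta)$, not depending on $m$ or $w$, such that*
$$
E\,(w^g\otimes w^g)\{(z,z'):z^Tz'\le-\eta\}\le\eta .
$$

### 3.4. Approximate comparison beyond the threshold

**Theorem 4.** *Let $K\ge1$ and $0<\varepsilon<1$. There are $C,\kappa>0$, depending only on $K$ and $\varepsilon$, such that the following holds with $\Delta=C\exp\{-\kappa\min(q^2,\nu)\}$. If $\log p\le K\nu$, $\Sigma\le\Sigma'$ and $q>0$, then for some nonrandom integer $k\ge0$,*
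$$
P_{\Sigma'}\{V((1+\varepsilon)q)\le k\}\ge1-\Delta,\qquad P_\Sigma\{V_+(q)\ge(1-\varepsilon)k\}\ge1-\Delta .
$$
*In particular,*
$$
P_{\Sigma'}\{V((1+\varepsilon)q)\ge1\}\le P_\Sigma\{V_+(q)\ge1\}+\Delta. \tag{4}
$$

Since $V_+\le V$, the theorem covers both one-sided and two-sided tests. It says that, to first order in a large critical value, stronger correlation does not increase the typical number of false discoveries.

When $\log p=o(n)$, all sample variances are close to one and normal theory suffices. The new case is $\log p\asymp n$, where the sample variances can differ by constant factors and help determine which statistics are largest. The next result shows that little room remains beyond this case.

**Theorem 5.** *For every $0<\varepsilon<1$ there is $C_\varepsilon$ such that, for every $n\ge2$, there are $p$ with $\log p\le C_\varepsilon n\log n$, a critical value $q>\sqrt\nu$ and matrices $\Sigma\le\Sigma'$ satisfying*
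$$
P_\Sigma\{V(q)\ge1\}\le\varepsilon,\qquad P_{\Sigma'}\{V_+(q/\varepsilon)\ge1\}\ge1-\varepsilon .
$$

We do not know whether (4) holds, with an error tending to zero, throughout the range $\log p=o(n\log n)$. Nor do we determine the optimal error term in Theorem 3.

### 3.5. Exact comparison for two-sided tests

Split the tests into two groups, with two-sided counts $V_1(q)$ and $V_2(q)$. For normal statistics, Royen (2014) proved that
$$
P\{V_1(q)=0,\ V_2(q)=0\}\ge P\{V_1(q)=0\}\,P\{V_2(q)=0\}. \tag{5}
$$
In contrast with Theorem 1, no restriction on the critical value preserves this inequality.

**Proposition 1.** *For every $\nu\ge1$ and $q>0$, there are $p$, $\Sigma$ and a split of the $t$-tests for which (5) fails.*

## 4. Appendix

We use Gaussian concentration in the following form. If $F$ is an $L$-Lipschitz function of a standard normal vector, then $Ee^{s(F-EF)}\le e^{s^2L^2/2}$ for all real $s$. Hence each tail of $F-EF$ beyond $x>0$ has probability at most $e^{-x^2/(2L^2)}$.

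**Proof of Theorem 1:** Let $\tilde h$ be the multilinear extension of $h$ to $[0,1]^p$. For $i\ne j$, $\partial_{ij}\tilde h$ is an average of second differences of $h$, so it is nonnegative. With $c_i=q_i/\sqrt\nu$ and $\eta>0$, define
$$
u_i(\xi,y)=\Phi\Big(\big[\mu_i^\star+\xi-c_i(\|y\|^2+\eta^2)^{1/2}\big]/\eta\Big),\qquad H(x)=\tilde h(u_1(x_1),\dots,u_p(x_p)),
$$
where $\Phi$ is the standard normal distribution function.

The gradient of $u_i$ has the form $\alpha_i(1,-c_is_i)$, with $\alpha_i\ge0$ and $\|s_i\|\le1$. Therefore, whenever $\rho_{ij}<\rho'_{ij}$,
$$
D_{ij}H=\partial_{ij}\tilde h\cdot\alpha_i\alpha_j(1+c_ic_js_i^Ts_j)\ge0 .
$$
By Lemma 1, $E_\Sigma H\le E_{\Sigma'}H$. As $\eta\to0$, $u_i(G_i)\to I(T_i>q_i)$ almost surely, and bounded convergence gives the result. ∎

**Proof of Theorem 2:** Here $c>1$, so $\theta<\pi/4$. Constants in this proof depend only on $\nu$ and $q$.

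Let $p=2N+2$ and $G_i=\{(-1)^{i+1}W+Z_i\}/\sqrt2$. The vectors $W,Z_1,\dots,Z_p$ are standard normal in $\mathbb R^n$ and independent, except that $\operatorname{cov}(Z_1,Z_2)=rI_n$. Only $\rho_{12}=(r-1)/2$ depends on $r$. Put
$$
F(w)=P(w+Z_1\in\mathcal C),\qquad A(w)=\{1-F(w)\}\{1-F(-w)\}.
$$
At $r=0$, the derivative in $r$ of the log-density of $(Z_1,Z_2)$ is $Z_1^TZ_2$. Since $\nabla F(w)=E[Z_1I(w+Z_1\in\mathcal C)]$, it follows that
$$
\frac{d}{dr}P\{V_+(q)=0\}\Big|_{r=0}=E\big[\nabla F(W)^T(\nabla F)(-W)\,A(W)^N\big]. \tag{6}
$$
It suffices to show that (6) is negative for large $N$.

We first estimate $F$ and its gradient. Let $\Pi(w)$ be the point of $\mathcal C$ nearest to $w$, and let $d(w)=\|\Pi(w)-w\|$. By convexity,
$$
\|x-w\|^2\ge d(w)^2+\|x-\Pi(w)\|^2\qquad(x\in\mathcal C).
$$
Also $\Pi(w)+\mathcal C\subset\mathcal C$, so $\mathcal C$ contains a unit ball at bounded distance from $\Pi(w)$. These two facts give
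$$
C^{-1}e^{-d(w)^2/2-Cd(w)}\le F(w)\le e^{-d(w)^2/2}. \tag{7}
$$
They also show that, given $w+Z_1\in\mathcal C$, the distance from $w+Z_1$ to $\Pi(w)$ exceeds $s$ with probability at most $C\exp\{Cd(w)-s^2/4\}$. Integrating this tail bound,
$$
\nabla F(w)=F(w)\big\{\Pi(w)-w+O(1+d(w)^{1/2})\big\}. \tag{8}
$$

Let $\alpha\in[0,\pi/2]$ be the angle between $w=(\xi,y)$ and the hyperplane $\xi=0$. Then
$$
m(w):=\min\{d(w),d(-w)\}=\|w\|\{\cos(\theta+\alpha)\}_+ .
$$
If $\alpha<\theta$, both $w$ and $-w$ project onto the smooth part of the boundary of $\mathcal C$. The inward unit normals there are $(\sin\theta,\mp\cos\theta\,y/\|y\|)$, whose inner product is $-\cos2\theta<0$. Moreover $d(\pm w)\ge\|w\|\cos2\theta$. By (8), there is $R_0$ such that
$$
\nabla F(w)^T(\nabla F)(-w)\le-F(w)F(-w)\quad\text{on }\Gamma=\{\alpha<\theta,\ \|w\|\ge R_0\}.
$$

Let $\ell=(2\log N)^{1/2}$. Consider a unit ball centred at $(0,y)$, where $\|y\|=(\ell+1)/\cos\theta$. For large $N$ it lies in $\Gamma$ and has Gaussian measure $N^{-\sec^2\theta+o(1)}$. On this ball $\ell\le d(\pm w)\le\ell+2$. By (7), $F(w)F(-w)\ge N^{-2+o(1)}$ and $A(w)^N\ge(1-1/N)^{2N}\ge1/16$ there. Thus the contribution of $\Gamma$ to (6) is at most
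$$
-N^{-2-\sec^2\theta+o(1)}. \tag{9}
$$

We now bound the contribution of the complement of $\Gamma$. Fix $0<\eta<1$. If $m(w)\le(1-\eta)\ell$, then (7) gives $A(w)^N\le\exp(-N^\eta)$ for large $N$. Since $\nabla F$ is bounded, this part is negligible.

At the remaining points outside $\Gamma$ we have $\alpha\ge\theta$ for large $N$, and hence $\|w\|\ge(1-\eta)\ell/\cos2\theta$. By (7) and (8), both gradients there have norm at most $N^{-(1-\eta)^2+o(1)}$. These points contribute at most
$$
N^{-(1-\eta)^2(2+\sec^22\theta)+o(1)}
$$
in absolute value. Since $\sec2\theta>\sec\theta$, the term (9) dominates when $\eta$ is small enough. ∎

**Proof of Theorem 3:** We may assume $p\ge2$. Fix $0<\eta<1$, let $v=v(\eta)$ be as in Lemma 2, and put $\beta=(\log p/\eta)^{1/2}$.

We first smooth the functions. With $Z$ standard normal in $\mathbb R^n$, let
$$
\tilde f_i(x)=Ef_i(\sqrt{1-\eta}\,x+\sqrt\eta\,Z).
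$$
Write $G=\sqrt{1-\eta}\,G^\circ+\sqrt\eta\,G^{\circ\circ}$, where $G^\circ$ and $G^{\circ\circ}$ are independent copies of $G$. Given $G^\circ$, each $f_i(G_i)-\tilde f_i(G_i^\circ)$ is centred and sub-Gaussian with variance parameter $\eta$. Hence, for every correlation matrix,
$$
0\le E\max_if_i(G_i)-E\max_i\tilde f_i(G_i)\le(2\eta\log p)^{1/2}. \tag{10}
$$
All derivatives of $\tilde f_i$ of positive order are bounded, and $\|\nabla\tilde f_i\|\le1$. Furthermore,
$$
\nabla^2\tilde f_i(x)=(1-\eta)\eta^{-1/2}E\big[\nabla f_i(\sqrt{1-\eta}\,x+\sqrt\eta\,Z)Z^T\big].
$$
Bessel's inequality, applied to each row, gives $\|\nabla^2\tilde f_i\|_F^2\le1/\eta$.

Next we perturb the smooth maximum by a random function of these gradients. Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and define
$$
a_i=\nabla\tilde f_i(x_i),\qquad z_i=z_i(x_i)=\big(a_i/2,\ (1-\|a_i\|^2/4)^{1/2}e_i\big)\in\mathbb R^{n+p}.
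$$
The $z_i$ are unit vectors, and $z_i^Tz_j=a_i^Ta_j/4$ for $i\ne j$. Their Jacobians satisfy $\|Dz_i\|_F^2\le(1/4+1/12)/\eta\le1/\eta$. With $g$ as in Lemma 2 and $E_g$ denoting expectation over $g$, set
$$
H(x)=\beta^{-1}E_g\log\sum_{i=1}^p\exp\{\beta\tilde f_i(x_i)+g(z_i)\}.
$$

For complex $z$ with $\|z\|\le3/2$, the $k$th term of $g(z)$ has $L^r$ norm at most $C_rv(3/4)^k$. By Cauchy's estimates, the supremum of each derivative of $g$ over the unit ball has all moments. We may therefore differentiate under $E_g$, and $H$ satisfies the conditions of Lemma 1.

Let $w_i\propto\exp\{\beta\tilde f_i(x_i)\}$ and $w_i^g\propto w_ie^{g(z_i)}$ be probability weights. Given $(\omega_k)$, each $g(z_i)$ is centred normal with variance at most $v^2/3$. Two applications of Jensen's inequality give $0\le E_g\log\sum_iw_ie^{g(z_i)}\le v^2$. Thus
$$
\max_i\tilde f_i(x_i)\le H(x)\le\max_i\tilde f_i(x_i)+(\log p+v^2)/\beta. \tag{11}
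$$

Let $\zeta_i$ be the gradient of $g(z_i(x_i))$ in $x_i$. For $i\ne j$,
$$
\begin{aligned}
D_{ij}H&=-\beta^{-1}E_g\big[w_i^gw_j^g(\beta a_i+\zeta_i)^T(\beta a_j+\zeta_j)\big]\\
&\le E_g\Big[w_i^gw_j^g\big\{\beta(a_i^Ta_j)_-+\|\zeta_i\|+\|\zeta_j\|+\beta^{-1}\|\zeta_i\|\|\zeta_j\|\big\}\Big].
\end{aligned} \tag{12}
$$
We bound these terms for each fixed $x$. Since $(a_i^Ta_j)_-\le4\eta+I(z_i^Tz_j\le-\eta)$, Lemma 2 applied to $\sum_iw_i\delta_{z_i}$ yields
$$
E_g\sum_{i\ne j}w_i^gw_j^g(a_i^Ta_j)_-\le5\eta. \tag{13}
$$

For the other terms, condition on $(\omega_k)$. The vector $\zeta_i$ is then centred normal, with
$$
E\|\zeta_i\|^2\le v^2\sum_{k\ge1}4^{-k}k^2\|Dz_i\|_F^2\le v^2/\eta,\qquad E\|\zeta_i\|^4\le3(E\|\zeta_i\|^2)^2.
$$
By Jensen's inequality, $w_i^g\le w_i\exp\{g(z_i)-\sum_jw_jg(z_j)\}$. The exponent is centred normal with variance at most $4v^2/3$. The Cauchy–Schwarz inequality now gives
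$$
E_g\sum_iw_i^g\|\zeta_i\|^2\le S:=2e^{2v^2}v^2/\eta, \tag{14}
$$
and $S$ depends on $\eta$ alone.

Since $0\le\rho'_{ij}-\rho_{ij}\le2$, Lemma 1 and (12)–(14) imply
$$
E_{\Sigma'}H-E_\Sigma H\le5\eta\beta+2\sqrt S+S/\beta.
$$
Combining this with (10) and (11),
$$
E_{\Sigma'}\max_if_i(G_i)-E_\Sigma\max_if_i(G_i)\le8(\eta\log p)^{1/2}+2\sqrt S+(S+v^2)/\sqrt{\log2}.
$$
Choosing $\eta\le\varepsilon^2/64$ completes the proof. ∎

**Proof of Theorem 4:** Put
$$
\bar q=\min(q,\sqrt\nu),\qquad b=e^{-K-2},\qquad\lambda=\varepsilon b\bar q/8,\qquad\gamma=e^{-\lambda^2/4}.
$$
By enlarging $C$, we may assume that $\bar q$ exceeds any given constant depending on $K$ and $\varepsilon$. In particular, $\gamma<1/4$. The bound $P(\chi^2_\nu\le b^2\nu)\le(eb^2)^{\nu/2}$ gives
$$
P\big(\min_i\|Y_i\|\le b\sqrt\nu\big)\le e^{-\nu}\le\gamma^2. \tag{15}
$$

We first show that, for every nonempty set $J$ of tests,
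$$
P_{\Sigma'}\Big\{\max_{i\in J}|T_i|>(1+\varepsilon)q\Big\}\ge\gamma\quad\text{implies}\quad P_\Sigma\Big\{\max_{i\in J}T_i\le q\Big\}\le\gamma. \tag{16}
$$
Let $f(\xi,y)=(\xi-c\|y\|)/(1+c^2)^{1/2}$ and $M=\max_{i\in J}f(G_i)$. The function $f$ is 1-Lipschitz. We can write $G_i=Uu_i$ for unit vectors $u_i$ and a standard normal matrix $U$, so $M$ is a 1-Lipschitz function of $U$.

If $T_i>(1+\varepsilon)q$ and $\|Y_i\|>b\sqrt\nu$, then
$$
f(G_i)\ge\varepsilon bq(1+q^2/\nu)^{-1/2}\ge4\lambda.
$$
Under the hypothesis of (16), symmetry and (15) give
$$
P_{\Sigma'}(M\ge4\lambda)\ge\gamma/2-\gamma^2>\gamma^2=e^{-\lambda^2/2}.
$$
By concentration, $E_{\Sigma'}M\ge3\lambda$.

If $q>\sqrt\nu$, apply Theorem 3 with $\varepsilon b/(16\sqrt K)$ in place of $\varepsilon$. For large $\bar q$ its error is at most $\lambda$, so $E_\Sigma M\ge2\lambda$. If $q\le\sqrt\nu$, note that $\{M\le x\}$ is the event that all tests in $J$ accept when $\mu_i^\star=-x(1+c^2)^{1/2}$. Theorem 1 then gives $E_\Sigma M\ge E_{\Sigma'}M$. In both cases $P_\Sigma(M\le0)\le e^{-2\lambda^2}\le\gamma$, which proves (16).

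Let $k$ be the largest integer for which the event $\mathcal E=\{V((1+\varepsilon)q)\ge k\}$ satisfies $P_{\Sigma'}(\mathcal E)\ge2\gamma$. The first assertion of the theorem then holds with error $2\gamma$. The second is trivial if $k=0$, so let $k\ge1$ and $s=\gamma^{1/k}$.

Form a random set $J$, independent of the data, by including each test independently with probability $1-s$. Given $\mathcal E$, the probability that $J$ contains no test with $|T_i|>(1+\varepsilon)q$ is at most $s^k=\gamma$. By Markov's inequality, outside a collection of sets $J$ of probability at most $2\gamma$, this conditional probability for the fixed set $J$ is at most $1/2$. Each such $J$ satisfies the hypothesis of (16). Averaging over $J$,
$$
E_\Sigma\,s^{V_+(q)}=P_\Sigma\{T_i\le q\text{ for all }i\in J\}\le3\gamma .
$$
Therefore
$$
P_\Sigma\{V_+(q)<(1-\varepsilon)k\}\le3\gamma\,s^{-(1-\varepsilon)k}=3\gamma^\varepsilon,
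$$
which proves the second assertion. Inequality (4) follows from the first assertion when $k=0$ and from the second when $k\ge1$. ∎

**Proof of Theorem 5:** Choose an integer $M$ with $(2/3)^M\le\varepsilon$, and put $\eta=\varepsilon/(10M)$. We construct $\Sigma\le\Sigma'$ with
$$
P_\Sigma\{V(q)\ge1\}\le5\eta,\qquad P_{\Sigma'}\{V_+(q/\varepsilon)\ge1\}\ge1/3. \tag{17}
$$
Taking $M$ independent copies of each model then proves the theorem.

The function $\psi(x)=2(1-e^{-x/2})$ is increasing and 1-Lipschitz on $[0,\infty)$, and $\psi(x)<x$ for $x>0$. Choose $N\ge2$ so that its $(N-1)$th iterate at 2 is at most $\eta$. Let $L=n^{C_0}$, where $C_0$ is an integer. Every requirement below that $L$ be large holds for all $n\ge2$ once $C_0$ is large enough in terms of $\varepsilon$.

For $k=0,\dots,N$, partition $Q_0=[-1/2,1/2)^\nu$ into cubes of side $h_k=L^{-4k}$, called the cubes of level $k$. Let $Q_k(z)$ be the one containing $z$. Let $U$ be a standard normal $n\times\nu$ matrix. Let $W$, and $W_Q$ for each cube $Q$ of positive level, be standard normal vectors in $\mathbb R^n$, with all of these independent. With $a_k=L^2h_k$ and $a^2=\sum_{k=1}^Na_k^2$, define
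$$
G_z=Uz+\sum_{k=1}^Na_kW_{Q_k(z)},\qquad G'_z=Uz+aW .
$$
The tests are indexed by the centres of the cubes of side $L^{-4N-12}$ that partition $Q_0$. Their total number over the $M$ copies is $ML^{(4N+12)\nu}$, as required.

The two families have equal variances, and every covariance of the second is at least the corresponding covariance of the first. Standardization does not affect the $t$ statistics and gives $\Sigma\le\Sigma'$. We take $q=L^{4N+5}$.

Let $B$ consist of the last $\nu$ rows of $U$. Let $Y_W$ and $Y_Q$ be the last $\nu$ coordinates of $W$ and $W_Q$. Call $Q$ regular if $\|W_Q\|\le\sqrt L$. Let $\mathcal G$ be the event that $\|U\|\le L$, $\|B^{-1}\|\le L$, $\|W\|\le\sqrt L$ and every cube of positive level is regular. The norm of each row of $B^{-1}$ is distributed as $1/|N(0,1)|$, so
$$
P(\mathcal G^c)\le n^2L^{-2}+\nu^{3/2}L^{-1}+(NL^{4N\nu}+1)2^{n/2}e^{-L/4}\le\eta .
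$$

We first treat $G'$. At $z^*=-aB^{-1}Y_W$, the last $\nu$ coordinates of $G'_{z^*}$ vanish. Given $B$ and $Y_W$, its first coordinate is centred normal with standard deviation at least $a\ge L^{-2}$. It therefore exceeds $L^{-3}$ with probability at least $1/2-1/L$. On $\mathcal G$ we have $\|z^*\|\le2L^{-1/2}$, so some test $z$ satisfies $\|G_z'-G'_{z^*}\|\le L^{-4N-10}$. When both events occur, its statistic is at least $L^{4N+7}-1>q/\varepsilon$. This proves the second part of (17).

We now treat $G$. Condition on $U$ with $\|U\|\le L$ and $\|B^{-1}\|\le L$. For $Q$ of level $k\ge1$, put $D_Q=a_kB^{-1}Y_Q$. The residual vector of test $z$ is
$$
Y_z=B\Big(z+\sum_{k=1}^ND_{Q_k(z)}\Big). \tag{18}
$$
The $D_Q$ are independent normal vectors whose covariance eigenvalues are at least $(Lh_k)^2$. If $Q$ is regular, then $\|D_Q\|\le h_{k-1}L^{-1/2}$.

Let $r=h_NL^{-1/2}$. For $Q$ of level $N$, define $K_Q=Q+[-r,r]^\nu$. For $Q$ of lower level, let $K_Q$ be the union of $D_{Q'}+K_{Q'}$ over the regular subcubes $Q'$ of the next level. If $Q$ has level $k$, then $K_Q$ lies within sup-norm distance $2h_kL^{-1/2}$ of $Q$. It is therefore contained in the concentric cube $Q^*$ of volume $2h_k^\nu$. Put
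$$
v_k=h_k^{-\nu}E\operatorname{vol}(K_Q)\le2,
$$
which is the same for all cubes of level $k$.

Fix $Q$ of level $k-1$. For each subcube $Q'$ of level $k$, let $\pi_{Q'}(y)$ be the probability that $Q'$ is regular and $y\in D_{Q'}+K_{Q'}$. The vector $D_{Q'}$ is independent of $K_{Q'}$ and has density at most $(Lh_k)^{-\nu}$, so $\pi_{Q'}(y)\le2/L$. The sum $\Lambda(y)=\sum_{Q'}\pi_{Q'}(y)$ has integral at most $v_kh_{k-1}^\nu$. By independence and the inequality $0\le e^{-x}-(1-x)\le x^2/2$,
$$
P(y\in K_Q)=1-\prod_{Q'}\{1-\pi_{Q'}(y)\}\le1-e^{-\Lambda(y)}+\Lambda(y)/L .
$$
Integrating over $Q^*$ and applying Jensen's inequality gives $v_{k-1}\le\psi(v_k)+2/L$. Hence $v_1\le\eta+2N/L\le2\eta$.

In distribution, the sets $K_Q$ of level 1 are translates of one another by elements of $h_1\mathbb Z^\nu$. Let $\varphi$ be the density of $D_Q$ at this level. The union bound and Poisson summation give
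$$
P(0\in K_{Q_0})\le v_1\sup_y\,h_1^\nu\sum_{m\in\mathbb Z^\nu}\varphi(y+h_1m)\le v_1\sum_{m\in\mathbb Z^\nu}e^{-2\pi^2L^2\|m\|^2}\le4\eta .
$$
On $\mathcal G\cap\{0\notin K_{Q_0}\}$, equation (18) gives $\|Y_z\|\ge r/L$ for all $z\in Q_0$, while $\|G_z\|\le L^2$. Thus $|T_z|\le\sqrt\nu L^3/r\le q$ for every test. This proves the first part of (17). ∎

**Proof of Proposition 1:** Let $U$ be a standard normal $n\times n$ matrix, let $u_1,u_2,\dots$ be dense in the unit sphere of $\mathbb R^n$, and put $G_i=Uu_i$. The acceptance region $\{|\xi|\le c\|y\|\}$ contains a closed ball of some radius $2r>0$ around the second coordinate vector $e_2$.

Cover the sphere by $M$ balls of radius $r$ centred on it, and assign each $u_i$ to one ball containing it. For each ball, choose an orthogonal matrix $O$ that maps its centre to $e_2$. If $\|U-O\|\le r$, all tests assigned to that ball accept. This event has a probability $\gamma>0$ that does not depend on $O$.

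If (5) always held, repeated application would show that the first $p$ tests all accept with probability at least $\gamma^M$, for every $p$. However, $U$ is almost surely invertible, so some $Uu_i$ lies in the open rejection cone. That probability therefore tends to zero as $p\to\infty$, which is a contradiction. ∎
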